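\documentclass{ifacconf}

\usepackage{natbib}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\begin{document}
\begin{frontmatter}

\title{Shills and Colluding Losers in Single-Stage VCG Auctions with
Increasing Marginal Costs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A system operator buys a fixed amount of one reserve product through the
Vickrey-Clarke-Groves (VCG) mechanism. Demand and offers are multiples of a
common increment, and no bidder is indispensable. Sessa, Walton and Kamgarpour
proved that if bids have increasing marginal costs, then neither shill bidding
nor collusion among losing bidders is profitable. We give a short,
self-contained proof. It shares out the offers that a group displaces among the
group's identities, and compares two feasible allocations with the optimal
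ones. Only the bids outside the group need increasing marginal costs. When all
bids have this property, payoff monotonicity and core outcomes, on which the
original proof rests, follow from the same inequality.
\end{abstract}

\begin{keyword}
Control reserves, game theory, VCG mechanism, shill bidding, core.
\end{keyword}

\end{frontmatter}

\section{Introduction}

A Transmission System Operator (TSO) keeps generation and load in balance by
holding \emph{control reserves}, which it often buys at auction. To buy them
from the cheapest plants, it needs those plants to report their costs. The
\emph{Vickrey-Clarke-Groves} (VCG) mechanism makes a truthful report optimal
for any participant acting alone and under one name
\citep{vickrey,clarke,groves}. In general, however, losing participants may
gain by lowering their bids together, and one participant may gain by bidding
under several names, called \emph{shills} \citep{am06}.

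The main result of \citet[Theorem~4]{swk} excludes both manipulations in
single-stage auctions with equally spaced offers and increasing marginal costs.
Its proof has four stages. An exchange argument shows that a new entrant does
not raise the quantity bought from anyone else. A comparison of four optimal
allocations then gives \emph{payoff monotonicity}, which is supermodularity of
the optimal cost in the set of bidders. This places the outcome in the
\emph{core}. Finally, these facts are combined with incentive compatibility,
once for each manipulation. The extension by \citet{kswk} also passes through
monotone allocations and supermodularity, and \citet{kk} give a quantitative
version of the last stage. For forward auctions, the corresponding property of
the set of bidders is central in \citep{am02,am06} and \citep{ysm}.

The work closest to our argument concerns shills in forward auctions.
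\citet{sym} showed that shills do not help in the sale of identical units when
all bids are downward sloping. \citet{lln} showed, for general items, that it
is enough for the combined valuation of the opponents to be submodular. To
exclude shills along these lines, one forms the combined bid of the opponents,
verifies this property, compares the shills with a single identity, and appeals
to incentive compatibility. We borrow from this work the idea of bounding
payments through the opponents' bids alone. Pricing a winner's units by the
offers they displace goes back to \citet{vickrey}.

In this paper, we prove both parts of the theorem of \citet{swk} with one
construction. We divide the displaced offers into disjoint piles, one for each
identity of the deviating group. No identity is paid more than the price of its
pile, because the pile could replace it. By bidding truthfully, the group could
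have displaced the same piles. The resulting inequality needs no monotonicity
of allocations, supermodularity, core theory, merging of bids or incentive
compatibility. Applied to a group that does not deviate, it also gives payoff
monotonicity and core outcomes, so the longest part of the original proof
becomes a corollary. Our contribution is this proof rather than the statements,
and it invokes no earlier result.

Section~\ref{sec:setup} describes the auction. Section~\ref{sec:solution}
contains all the proofs. Section~\ref{sec:examples} follows the construction
through a numerical case and examines the assumptions.

\section{Reserve auction setup}\label{sec:setup}

We use the single-stage model of \citet{swk}. The TSO needs $M$ MW, and every
offer is a multiple of an increment $m$ that divides $M$. We call $m$ MW a
\emph{unit}, so the demand is $K=M/m$ units.

Let $L$ be the finite set of participants. A \emph{bid} of participant $j$ is a
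price function $c_j:X_j\to\mathbb{R}$, where $X_j$ is a finite set of
nonnegative integers, $0\in X_j$ and $c_j(0)=0$. The elements of $X_j$ are the
mutually exclusive quantities that $j$ offers. Given a finite family of bids
$B$, the TSO solves
\begin{equation}\label{eq:clearing}
J^\star(B)=\min_{x_j\in X_j}\ \sum_j c_j(x_j)
\quad\text{s.t.}\quad \sum_j x_j\geq K,
\end{equation}
with $J^\star(B)=\infty$ if the demand cannot be met. For $S\subseteq L$, we
write $J^\star(S)$ for the optimal cost with the bids $c_j$, $j\in S$.

\begin{definition}
A bid is \emph{marginally increasing} if $X_j=\{0,1,\dots,n_j\}$ and, for
$0<k<n_j$,
\begin{equation}\label{eq:increasing}
c_j(k)-c_j(k-1)\leq c_j(k+1)-c_j(k).
\end{equation}
\end{definition}

Conditions (7b) and (8) of \citet{swk} require this of every bid, with strict
inequality.

\subsection{The VCG payment rule}

The mechanism selects a minimizer $x$ of \eqref{eq:clearing}, breaking ties in
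any way, and pays bidder $j$ the amount
\begin{equation}\label{eq:payment}
q_j=J^\star(B^{-j})-\big(J^\star(B)-c_j(x_j)\big),
\end{equation}
where $B^{-j}$ omits the bid of $j$. This rule is meaningful only if
$J^\star(B^{-j})<\infty$. When that holds for every $j$, we say that
\emph{no bidder is indispensable}.

A participant's \emph{utility} is its payment minus its true cost. If $c_j$ is
the true cost of $j$, its utility in the auction among $S\ni j$ is therefore
\[
u_j(S)=J^\star(S\setminus\{j\})-J^\star(S)\geq0.
\]
A bidder with $x_j=0$ \emph{loses}, and its utility is zero.

\subsection{Collusion and shill bidding}

We treat the two manipulations together.

\begin{definition}
Let $G\subseteq L$ be a group whose bids $c_g$, $g\in G$, are true costs. In a
\emph{deviation}, the members of $G$ withdraw these bids and submit arbitrary
bids $\tilde c_i$ under a finite set $I$ of identities, each owned by one
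member. The \emph{outsiders} $L\setminus G$ keep their bids, which need not be
truthful. The resulting family of bids is denoted by $\tilde B$.
\end{definition}

Member $g$ collects the payments of its identities. It must provide a quantity
$z_g\in X_g$ that covers the units they win, at true cost $c_g(z_g)$. If it
cannot do so, its cost is infinite.

\begin{example}\label{ex:failure}
Let $K=2$. Two large plants each ask $8$ for one unit or $10$ for two, which
violates \eqref{eq:increasing}. Two small plants can each provide one unit at
true cost $6$, and both lose when truthful. If both bid $0$ instead, each wins
and is paid $8$.
\end{example}

Some condition on the outsiders' bids is thus needed.

\section{Solution approach by displaced offers}\label{sec:solution}

\subsection{Excluding collusion and shill bidding}

The following statement contains Theorem~4 of \citet{swk}, where all bids are
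assumed to be strictly marginally increasing.

\begin{theorem}\label{thm:main}
Consider a VCG auction cleared by \eqref{eq:clearing} in which no bidder is
indispensable. Let a group $G\subseteq L$ deviate, and suppose that the
outsiders' bids are marginally increasing.
\begin{itemize}
\item[(i)] If all members of $G$ lose when truthful, then none of them obtains
positive utility. In particular, losing bidders gain nothing by lowering their
bids together, either individually or in total.
\item[(ii)] If $G=\{g\}$, then $g$ obtains at most its truthful utility
$u_g(L)$, however many identities it uses.
\end{itemize}
\end{theorem}

Both parts come from one inequality. It says that a group never earns more than
the amount its truthful bids would save the TSO.

\begin{lemma}\label{lem:piles}
Let $G\subseteq L$ deviate. Suppose that the outsiders' bids are marginally
increasing and that $J^\star(L\setminus G)<\infty$. Let $x_i$ and $q_i$ be the
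quantity and payment of identity $i\in I$. If $T\subseteq I$ and $z_g\in X_g$
satisfy $\sum_{g\in G}z_g\geq\sum_{i\in T}x_i$, then
\begin{equation}\label{eq:key}
\sum_{i\in T}q_i-\sum_{g\in G}c_g(z_g)\leq J^\star(L\setminus G)-J^\star(L).
\end{equation}
\end{lemma}

\begin{pf}
Cut the bid of each outsider $j$ into \emph{blocks} of one unit, the $k$th
priced at $c_j(k)-c_j(k-1)$. Let $\pi(E)$ be the total price of a set $E$ of
blocks. By \eqref{eq:increasing}, an outsider's first $k$ blocks cost no more
than any $k$ of its blocks. So no optimal cost changes if the TSO may buy
blocks separately.

List all blocks by increasing price, and let $\nu\geq0$ be the number with
negative price. For any integer $k\leq K$, the first $\max\{k,\nu\}$ blocks
form a cheapest set of at least $k$ blocks. Call this set $A$ for $k=K$, and
$A'$ for $k=K-\sum_{i\in I}x_i$. Then
\[
J^\star(L\setminus G)=\pi(A),\quad
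J^\star(\tilde B)=\pi(A')+\sum_{i\in I}\tilde c_i(x_i).
\]
We have $A'\subseteq A$ and $|A\setminus A'|\leq\sum_{i\in I}x_i$. Hence the
displaced blocks $A\setminus A'$ can be partitioned into possibly empty
\emph{piles} $D_i$, $i\in I$, with $|D_i|\leq x_i$.

The set $A$ meets the demand, and it still does when some piles are traded for
at least as many units. We use this twice.

First, fix $i$ and trade each pile $D_l$, $l\neq i$, for the $x_l$ units of
identity $l$. This allocation does not use $i$, so
\[
J^\star(\tilde B^{-i})\leq\pi(A')+\pi(D_i)
+\sum_{l\in I\setminus\{i\}}\tilde c_l(x_l).
\]
By \eqref{eq:payment}, this says that $q_i\leq\pi(D_i)$.

Second, start again from $A$ and trade the piles $D_i$, $i\in T$, for the
quantities $z_g$. This allocation uses only the original bids, so
\[
J^\star(L)\leq\pi(A)-\sum_{i\in T}\pi(D_i)+\sum_{g\in G}c_g(z_g).
\]
Substituting $\pi(D_i)\geq q_i$ and $\pi(A)=J^\star(L\setminus G)$ gives
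\eqref{eq:key}. \qed
\end{pf}

Theorem~\ref{thm:main} now follows by evaluating the right side of
\eqref{eq:key}.

\begin{pf}
In case (i), an optimal allocation for $L$ uses only outsiders, so
$J^\star(L\setminus G)-J^\star(L)=0$. In case (ii), this difference is
$u_g(L)$. In both cases $J^\star(L\setminus G)$ is finite. For a member $g$,
apply Lemma~\ref{lem:piles} with $T$ the set of its identities, $z_g$ the
quantity it provides, and all other entries of $z$ zero. The left side of
\eqref{eq:key} is then the utility of $g$. \qed
\end{pf}

\subsection{Recovering payoff monotonicity and core payments}

The proof of the main theorem is complete. The same lemma also yields Theorem~3
of \citet{swk} and its consequence for the core.

Under truthful bids, the utility of the TSO is minus its total payment, that
is, $u_0=-J^\star(L)-\sum_{j\in L}u_j(L)$. The utilities thus add up to
$-J^\star(L)$, and those of the bidders are nonnegative. The outcome lies in
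the \emph{core} if, in addition,
\begin{equation}\label{eq:core}
u_0+\sum_{j\in S}u_j(L)\geq-J^\star(S)\qquad\forall S\subseteq L.
\end{equation}

\begin{theorem}\label{thm:core}
Let $Z$ be a finite set of potential participants with truthful, marginally
increasing bids, and let auctions be cleared by \eqref{eq:clearing}.
\begin{itemize}
\item[(i)] Payoff monotonicity holds: $u_j(S')\leq u_j(S)$ whenever
$j\in S\subseteq S'\subseteq Z$ and $u_j(S)$ is defined, that is,
$J^\star(S\setminus\{j\})<\infty$.
\item[(ii)] For every $L\subseteq Z$ in which no bidder is indispensable, the
VCG outcome lies in the core.
\end{itemize}
\end{theorem}

\begin{pf}
Let $G\subseteq L\subseteq Z$ with $J^\star(L\setminus G)<\infty$, and let $G$
simply resubmit its bids. With $T=I=G$ and $z_g=x_g$, Lemma~\ref{lem:piles}
reads
\begin{equation}\label{eq:group}
\sum_{g\in G}u_g(L)\leq J^\star(L\setminus G)-J^\star(L).
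\end{equation}

(i) Participants can be added one at a time, so assume $S'=S\cup\{i\}$ with
$i\notin S$. Take $L=S'$ and $G=\{i,j\}$ in \eqref{eq:group}, and subtract
$u_i(S')=J^\star(S)-J^\star(S')$. This leaves
$u_j(S')\leq J^\star(S\setminus\{j\})-J^\star(S)=u_j(S)$.

(ii) If $J^\star(S)=\infty$, then \eqref{eq:core} is trivial. Otherwise it is
\eqref{eq:group} for $G=L\setminus S$. \qed
\end{pf}

The passage from pairs in \eqref{eq:group} to payoff monotonicity is the known
necessity argument of \citet{am02} and \citet[Theorem~2]{swk}. It serves as a
proof of monotonicity here because \eqref{eq:group} was obtained first.

\section{Examples and Analysis}\label{sec:examples}

We first show the piles in a small auction.

\begin{example}
Let $K=4$, and let two outsiders have block prices $(2,5,9)$ and $(3,7,11)$.
Naming blocks by their prices, $A=\{2,3,5,7\}$ and $\pi(A)=17$. A third plant
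has true cost $1$ for one unit and $5$ for two. Its truthful bid lowers the
optimal cost to $10$, so its utility is $7$.

Suppose it uses two shills instead, each offering one unit at price $0$. Then
$A'=\{2,3\}$, and the piles are $\{5\}$ and $\{7\}$. They bound the total
payment by $12$ and the utility by $12-5=7$. In fact each shill is paid $5$,
because the cheaper pile can replace either one, and the utility falls to $5$.
\end{example}

Condition \eqref{eq:increasing} was used once, to let the TSO buy the
outsiders' blocks separately. Example~\ref{ex:failure} shows that it cannot
simply be dropped. In Theorem~\ref{thm:main}, the true costs and the new bids
of the group may have start-up costs, decreasing marginal costs or missing
quantities.

The common increment, which is a rule of the market, must bind the group as
well. Let $K=1$, and let two outsiders each ask $10$ for one unit. A plant with
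true cost $12$ loses. If it could enter two shills, each offering half a unit
at price $0$, each would be paid $10$.

\section{Conclusion}

We gave a direct proof that shills and coalitions of losers cannot profit in
the single-stage VCG reserve auction, provided that offers share a common
increment, no bidder is indispensable and the competing bids are marginally
increasing. The proof consists of one partition of the displaced offers and two
feasible allocations. When all bids are marginally increasing, it also gives
payoff monotonicity and core outcomes. It relies on all units being
interchangeable, and we make no claim about the two-stage market with several
coupled reserve products that \citet{swk} also discuss.

\begin{thebibliography}{99}

\bibitem[{Ausubel and Milgrom(2002)}]{am02}
Ausubel, L.M. and Milgrom, P. (2002).
Ascending auctions with package bidding.
\emph{Frontiers of Theoretical Economics}, 1(1), Article 1.

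\bibitem[{Ausubel and Milgrom(2006)}]{am06}
Ausubel, L.M. and Milgrom, P. (2006).
The lovely but lonely Vickrey auction.
In \emph{Combinatorial Auctions}, chapter 1. MIT Press.

\bibitem[{Clarke(1971)}]{clarke}
Clarke, E.H. (1971).
Multipart pricing of public goods.
\emph{Public Choice}, 11, 17--33.

\bibitem[{Groves(1973)}]{groves}
Groves, T. (1973).
Incentives in teams.
\emph{Econometrica}, 41, 617--631.

\bibitem[{Karaca and Kamgarpour(2018)}]{kk}
Karaca, O. and Kamgarpour, M. (2018).
Exploiting weak supermodularity for coalition-proof mechanisms.
arXiv:1803.11030.

\bibitem[{Karaca et~al.(2017)}]{kswk}
Karaca, O., Sessa, P.G., Walton, N., and Kamgarpour, M. (2017).
Designing coalition-proof reverse auctions over continuous goods.
arXiv:1711.06774.

\bibitem[{Lehmann et~al.(2006)}]{lln}
Lehmann, B., Lehmann, D., and Nisan, N. (2006).
Combinatorial auctions with decreasing marginal utilities.
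\emph{Games and Economic Behavior}, 55, 270--296. arXiv:cs/0202015.

\bibitem[{Sakurai et~al.(1999)}]{sym}
Sakurai, Y., Yokoo, M., and Matsubara, S. (1999).
A limitation of the generalized Vickrey auction in electronic commerce:
Robustness against false-name bids.
In \emph{Proceedings of AAAI-99}.

\bibitem[{Sessa et~al.(2016)}]{swk}
Sessa, P.G., Walton, N., and Kamgarpour, M. (2016).
Exploring the Vickrey-Clarke-Groves mechanism for electricity markets.
arXiv:1611.03044.

\bibitem[{Vickrey(1961)}]{vickrey}
Vickrey, W. (1961).
Counterspeculation, auctions, and competitive sealed tenders.
\emph{Journal of Finance}, 16, 8--37.

\bibitem[{Yokoo et~al.(2004)}]{ysm}
Yokoo, M., Sakurai, Y., and Matsubara, S. (2004).
The effect of false-name bids in combinatorial auctions: New fraud in internet
auctions.
\emph{Games and Economic Behavior}, 46, 174--188.

\end{thebibliography}

\end{document}
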